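\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\mathfrak p}
\newcommand{\q}{\mathfrak q}
\newcommand{\ai}{\mathfrak a}
\newcommand{\J}{\mathbf J}
\newcommand{\W}{\mathbf W}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathbf i}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}

\title{Cointegration in large VARs via reflections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper gives a short proof of the theorem of Bykhovskaya and Gorin that, in a large vector autoregression without cointegration, their modified Johansen statistic converges to a partial sum of the Airy$_1$ point process. The main task is to couple the squared sample canonical correlations with the Jacobi ensemble. We do so by working with the kernels of the data matrices and by writing a random orthogonal matrix as a product of reflections. The normal vectors of these reflections turn out to form the Bartlett factor of a Wishart matrix, which replaces the matrix integration in the original proof. The error of the coupling is bounded by elementary estimates. The same argument yields the known couplings for higher order autoregressions and for white noise.
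\end{abstract}

\section{Introduction}

\subsection{Motivation}

A non-stationary vector time series is cointegrated if some linear combination of its coordinates is stationary \citep{Granger,EG}. For a vector autoregression (VAR) the usual way to detect this is the likelihood ratio test of \citet{Joh88,Joh91}, which is built from the squared sample canonical correlations between differences and lagged levels. Its classical critical values assume that the number of coordinates, $N$, is fixed while the number of periods, $T$, grows. \citet{OW} found the limiting empirical distribution of the correlations for proportionally growing $N$ and $T$, and used it to explain why the test rejects too often in large systems.

A test with correct asymptotic size in this regime was constructed by \citet{BG22}. Their main theorem says that, after a suitable de-trending, the largest squared correlations have Airy$_1$ fluctuations. They prove it by coupling the correlations with the Jacobi ensemble, whose largest eigenvalues were already understood. The difficulty lies in the coupling. Classically, the Jacobi ensemble describes two independent data sets, whereas here each data set is a function of the other.

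We know of only one earlier proof of this coupling. The extension to VAR($k$) in \citet{BG24} builds on it, and the survey \citet[Chapter 5]{BGreview} refers to it for the details. That proof obtains the Jacobi density at the end of a long computation. In multivariate analysis of variance (MANOVA) the same ensemble comes from two independent Wishart matrices. We find two such matrices in the cointegration problem, and this leads to a much shorter argument.

\subsection{Results}

We prove the main theorem of \citet[Theorem 2]{BG22} with its original assumptions and constants; it is Theorem \ref{Th_main} below. We deduce it from a coupling which holds for all $T>2N$ and has error $O(\ln N/N)$ when $T/N$ is bounded. This contains their Theorem 4.\footnote{Numbers of quoted statements refer to arXiv versions. As in these two theorems, our data are real. The appendix of \citet{BG22} also covers a complex analogue, which we do not discuss.}

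Beyond linear algebra, the proof of the coupling quotes three textbook properties of Wishart matrices and the standard bound on singular values of a Gaussian matrix. To pass from the coupling to the Airy$_1$ limit we quote, as the original proof does, the edge asymptotics of the Jacobi ensemble. No statement from the cointegration literature is used.

\subsection{Techniques}

We keep the central idea of \citet{BG22}, which is to replace the cyclic time shift by a uniformly random orthogonal matrix $O$ with nearby eigenvalues. There are then three things to prove, and we treat each of them differently.

The first is that the randomized model has the Jacobi law. The original argument (their Theorem 6) starts from the density of the Cayley transform of $O$ and makes four changes of matrix variables. We write $O$ as a product of independent Householder reflections, following \citet{Stewart}; see also \citet{Mezzadri}. The first columns of $I-O$ span the same space as the first normal vectors of the reflections. Our key observation is that these vectors can be scaled to have independent $\chi$ and Gaussian entries, arranged exactly as in the Bartlett decomposition. The link between Householder vectors and Gaussian elimination in $I-O$ is known in numerical analysis \citep{Ballard}, and \citet{Neretin} showed that elimination in $I+O$ has independent pivots. We have not seen the identification with the Bartlett factor before.

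The second is that the replacement changes the correlations little. Since levels are sums of differences, the original argument (their Proposition 12 and Lemma 13) has to handle the inverse of a nearly singular matrix. It uses block inversion and limit theorems for two auxiliary Jacobi ensembles. We describe the data by kernels instead of row spaces, so that the inverse never appears.\footnote{This is a geometric counterpart of their block inversion, which they note can also be used to relate their two matrix models.} What remains is to show that the kernel of a Gaussian matrix contains no slowly oscillating vector, and a standard splitting argument does this in a few lines.

The third is that the eigenvalues of $O$ are almost equally spaced. This is known. \citet{BG22} import it from \citet{MM}, where it is derived from determinantal formulas, and \citet[Theorem 2.12]{CGMY} deduce a sharper form from exponential moments of the counting function. To keep the coupling self-contained, we bound these moments directly, by revealing the columns of $O$ one at a time. The argument is in the spirit of the factorization of the characteristic polynomial in \citet{BHNY} and of the phase martingales in \citet{KS} and \citet{NV}.

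\subsection{Outline of the paper}

Section \ref{Sec_setting} recalls the model and the test, and Section \ref{Sec_results} states the main theorem. Section \ref{Sec_outline} states the coupling and explains the plan of its proof. Section \ref{Sec_ext} gives two further applications, and Section \ref{Sec_concl} concludes. The complete proof of the main theorem is in Sections \ref{Sec_facts}--\ref{Sec_edge} of the Appendix.

\section{Setting}\label{Sec_setting}

\subsection{Model and test}

Let $X_0\in\R^N$ be fixed and let
\begin{equation}\label{eq_var}
 \Delta X_t=\Pi X_{t-1}+\mu+\eps_t,\qquad t=1,\dots,T.
\end{equation}
Here $\Delta X_t=X_t-X_{t-1}$, the vector $\mu$ is arbitrary, and the $\eps_t$ are i.i.d.\ $\mathcal N(0,\Lambda)$ with an arbitrary non-degenerate $\Lambda$. The hypothesis of no cointegration is $H_0:\Pi=0$.

The test of \citet{BG22} uses the de-trended lags
\begin{equation}\label{eq_detrend}
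 \tilde X_t=X_{t-1}-\frac{t-1}{T}(X_T-X_0)
\end{equation}
and the $N\times T$ matrices $R_0$, $R_1$ with columns
\[
 R_{0t}=\Delta X_t-\frac1T\sum_{\tau=1}^T\Delta X_\tau,\qquad
 R_{1t}=\tilde X_t-\frac1T\sum_{\tau=1}^T\tilde X_\tau.
\]
Writing ${}^*$ for the transpose, let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of
\begin{equation}\label{eq_cca}
 S_{10}S_{00}^{-1}S_{01}S_{11}^{-1},\qquad S_{ij}=R_iR_j^*.
\end{equation}
The test statistic is $\sum_{i=1}^r\ln(1-\lambda_i)$, where $r$ is fixed.

\subsection{Angles between subspaces}

We denote the Euclidean norm by $|\cdot|$, the operator norm by $\|\cdot\|$, and the orthogonal projector on a subspace $E$ by $P_E$. For subspaces $E,F$ of the same dimension $d$, let
\[
 \rho_1(E,F)\ge\dots\ge\rho_d(E,F)
\]
be the $d$ largest eigenvalues of $P_EP_FP_E$. These are the squared cosines of the principal angles, and they are symmetric in $E$ and $F$. If the rows of any two matrices $R_0$ and $R_1$ are bases of $E$ and $F$, then the eigenvalues of \eqref{eq_cca} are the numbers $\rho_i(E,F)$.

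\section{Asymptotic results}\label{Sec_results}

Take an $N\times N$ symmetric matrix with independent entries on and above the diagonal, $\mathcal N(0,2)$ on it and $\mathcal N(0,1)$ above it, and let $\mu_1\ge\mu_2\ge\dots$ be its eigenvalues. The Airy$_1$ point process $\ai_1>\ai_2>\dots$ is the limit, in finite-dimensional distributions, of $\{N^{1/6}(\mu_i-2\sqrt N)\}_{i\ge1}$. For $\p,\q>1$ put
\begin{equation}\label{eq_edges}
 \lambda_\pm=\frac{\bigl(\sqrt{\p(\p+\q-1)}\pm\sqrt\q\bigr)^2}{(\p+\q)^2},\qquad
 c_+=\frac{(\p+\q)\sqrt{\lambda_+-\lambda_-}}{2\lambda_+(1-\lambda_+)}.
\end{equation}
These are smooth functions on $(1,\infty)^2$, and $0<\lambda_-<\lambda_+<1$.

\begin{theorem}[\citealp{BG22}]\label{Th_main}
Fix $\gamma_1,\gamma_2>0$ and a positive integer $r$. Let $N,T\to\infty$ with $T/N\in[2+\gamma_1,\gamma_2]$, and evaluate \eqref{eq_edges} at
\begin{equation}\label{eq_pq}
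 \p=2-\frac2N,\qquad \q=\frac TN-1-\frac2N.
\end{equation}
Then under $H_0$
\[
 \frac{\sum_{i=1}^r\ln(1-\lambda_i)-r\,c_1(N,T)}{N^{-2/3}\,c_2(N,T)}\ \xrightarrow{\ d\ }\ \sum_{i=1}^r\ai_i,
\]
where
\[
 c_1(N,T)=\ln(1-\lambda_+),\qquad
 c_2(N,T)=-\frac{2^{2/3}\lambda_+^{2/3}\,(\p+\q)^{-2/3}}{(1-\lambda_+)^{1/3}(\lambda_+-\lambda_-)^{1/3}}.
\]
\end{theorem}

\section{Outline of the proofs}\label{Sec_outline}

\subsection{Jacobi ensemble}

\begin{definition}
For $p,q>0$, the Jacobi ensemble $\J(N;p,q)$ is the law on $1>x_1>\dots>x_N>0$ with density proportional to
\[
 \prod_{i<j}(x_i-x_j)\prod_{i=1}^N x_i^{p-1}(1-x_i)^{q-1}.
\]
\end{definition}

We never compute with this density. We use only its MANOVA description as the law of the eigenvalues of $(W_1+W_2)^{-1}W_1$ for independent Wishart matrices $W_1$ and $W_2$.

\subsection{Sketch of the proof of Theorem \ref{Th_main}}

The largest points of the Jacobi ensemble fluctuate on the scale $N^{-2/3}$. Hence, Theorem \ref{Th_main} reduces to the following statement.

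\begin{theorem}\label{Th_coupling}
There is an absolute constant $C$ with the following property. For all $T>2N$, under $H_0$, the eigenvalues $\lambda_i$ can be coupled with $(x_1,\dots,x_N)\sim\J\bigl(N;\frac N2,\frac{T-2N}2\bigr)$ so that
\begin{equation}\label{eq_coupling}
 \mathrm{Prob}\left(\max_{1\le i\le N}|\lambda_i-x_i|\le C\,\frac{\sqrt T\,\ln T}{N^{3/2}}\right)\ge1-\frac4T-2e^{-N/32}.
\end{equation}
\end{theorem}

Set $n=T-1$. Let $V\cong\R^n$ be the space of vectors in $\R^T$ whose coordinates sum to zero. Let $L$ be the restriction to $V$ of the cyclic lag $(v_1,\dots,v_T)\mapsto(v_T,v_1,\dots,v_{T-1})$. It is orthogonal, with eigenvalues $e^{2\pi\ii j/T}$, $1\le j\le n$. For a subspace $K\subset\R^n$ and an isometry $A:K\to\R^n$ such that $I-A$ is injective on $K$, define
\begin{equation}\label{eq_sigma}
 \sigma_i(K,A)=\rho_i\Bigl(K^\perp,\bigl((I-A)K\bigr)^\perp\Bigr).
\end{equation}
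The proof of Theorem \ref{Th_coupling} combines four statements.
\begin{enumerate}
\item[(I)] If $K$ has codimension $N$ and $O$ is uniformly random, then the numbers $\sigma_i(K,O)$ form the required Jacobi ensemble (Proposition \ref{Prop_Jacobi}).
\item[(II)] We have $\lambda_i=\sigma_i(K,L)$, where $K$ is the kernel of a Gaussian matrix (Lemma \ref{Lem_kernel}).
\item[(III)] With high probability $I-L$ is bounded below on this kernel (Lemma \ref{Lem_lower}).
\item[(IV)] With high probability a conjugate $\tilde L$ of $O$ is close to $L$ (Lemma \ref{Lem_rigid}).
\end{enumerate}
By (III) and (IV), the spaces $(I-L)K$ and $(I-\tilde L)K$ are close, so we can take $x_i=\sigma_i(K,\tilde L)$.

\section{Extensions}\label{Sec_ext}

The same four statements give two other known couplings. They are proved in Sections \ref{Sec_vark} and \ref{Sec_wn} and are not needed for Theorem \ref{Th_main}.

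\subsection{Autoregressions of order $k$}

Fix $k\ge2$ and read time indices modulo $T$. The test of \citet{BG24} regresses $\Delta X_t$ and $\tilde X_{t-k+1}$ on a constant and on $\Delta X_{t-1},\dots,\Delta X_{t-k+1}$. Let $\lambda_1^{(k)}\ge\dots\ge\lambda_N^{(k)}$ be the squared sample canonical correlations between the two sets of residuals. The next statement contains Theorem 8 of that paper.

\begin{theorem}\label{Th_vark}
Let $\Delta X_t=\mu+\eps_t$, and let $N\to\infty$ with $(k+1)N<T\le\gamma N$ for a fixed $\gamma$. Then the $\lambda_i^{(k)}$ can be coupled with $(x_i)\sim\J\bigl(N;\frac N2,\frac{T-(k+1)N}2\bigr)$ so that
$\max_i|\lambda_i^{(k)}-x_i|\le C(k,\gamma)\ln N/N$ with probability tending to $1$.
\end{theorem}

\subsection{White noise hypothesis}

Let $\lambda_1^{w}\ge\dots\ge\lambda_N^{w}$ be the squared sample canonical correlations between the de-meaned $X_t$ and the increments $X_{t+1}-X_t$, $1\le t\le T$, where $X_{T+1}=X_1$. The next statement contains \citet[Theorem 5]{BG22}, whose proof there needs a second matrix integral.

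\begin{theorem}\label{Th_wn}
Let $X_t=\mu+\eps_t$ and $T>2N$. Then the $\lambda_i^w$ can be coupled with $(x_i)\sim\J\bigl(N;\frac{T-N-1}2,\frac{T-2N}2\bigr)$ so that \eqref{eq_coupling} holds with $\lambda_i^w$ in place of $\lambda_i$.
\end{theorem}

\section{Conclusion}\label{Sec_concl}

Once the time shift is randomized, the Jacobi ensemble enters cointegration testing for the same reason as it enters MANOVA. Two independent Wishart matrices are present, and both can be read off from the reflections that make up the random shift. The cost of randomizing is controlled by the spacing of the eigenvalues and by one lower bound on the kernel of the data.

Gaussianity of the errors is used only through the fact that this kernel is uniformly distributed. For other error distributions that symmetry is generally lost, and our argument does not address the universality conjecture of \citet{BG22}.

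\section{Appendix}

\subsection{Standard facts}\label{Sec_facts}

A \emph{Gaussian matrix} has i.i.d.\ $\mathcal N(0,1)$ entries. The Wishart law $\W_m(\nu)$, $\nu\ge m$, is the law of $GG^*$ for an $m\times\nu$ Gaussian matrix $G$. We use the following facts.

\begin{enumerate}
\item[(W1)] (Bartlett decomposition.) Let $B$ be an $m\times m$ lower triangular matrix with independent entries, $B_{jj}\sim\chi_{\nu-j+1}$ and $B_{ij}\sim\mathcal N(0,1)$ for $i>j$. Then $BB^*\sim\W_m(\nu)$.
\item[(W2)] If $W\sim\W_m(\nu)$ and $U$ is a fixed $N\times m$ matrix with $UU^*=I$, then $(UW^{-1}U^*)^{-1}\sim\W_N(\nu-m+N)$.
\item[(W3)] If $W_1\sim\W_N(\nu_1)$ and $W_2\sim\W_N(\nu_2)$ are independent, then the eigenvalues of $(W_1+W_2)^{-1}W_1$ have law $\J\bigl(N;\frac{\nu_1-N+1}2,\frac{\nu_2-N+1}2\bigr)$.
\item[(G)] For an $a\times b$ Gaussian matrix with $a\ge b$ and for $t>0$, each of the bounds $s_{\min}\ge\sqrt a-\sqrt b-t$ and $s_{\max}\le\sqrt a+\sqrt b+t$ on the extreme singular values fails with probability at most $e^{-t^2/2}$.
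\item[(P)] If $\dim F=\dim F'$, then $\|P_F-P_{F'}\|=\max\{\dist(w,F'):w\in F,\ |w|=1\}$. By Weyl's inequality, replacing $F$ by $F'$, or $F^\perp$ by $F'^\perp$, in an argument of $\rho_i$ changes its value by at most this amount.
\end{enumerate}
For (W1)--(W3) see \citet[Theorems 3.2.14, 3.2.11, 3.3.1, and 3.3.4]{Muirhead}. For (G) see \citet[Theorem II.13]{DS}, and for (P) see \citet[Section 2.5]{GVL}.

A \emph{uniformly random isometry} $O:K\to\R^n$ is obtained by choosing the images of an orthonormal basis of $K$ one after another, each uniformly among the unit vectors orthogonal to the previous images. For $K=\R^n$ this is the Haar measure on the orthogonal group. The sign of the last vector decides the determinant. Hence, the restriction of a Haar matrix to a proper subspace is a uniformly random isometry, even after conditioning on the determinant.

\subsection{A triangular model for the Jacobi ensemble}

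Let $e_1,\dots,e_n$ be the coordinate vectors of $\R^n$. For $1\le m<n$ consider the $n\times m$ matrix with independent entries
\begin{equation}\label{eq_Y}
 Y=\begin{pmatrix}B\\ Z\end{pmatrix},\qquad
 Y_{jj}\sim\chi_{n-j},\qquad Y_{ij}\sim\mathcal N(0,1)\ \text{ for } i>j,\qquad Y_{ij}=0\ \text{ for } i<j,
\end{equation}
where $B$ is the top $m\times m$ block. Then $Z$ is a Gaussian matrix independent of $B$, and $BB^*\sim\W_m(n-1)$ by (W1).

\begin{lemma}\label{Lem_reflections}
Let $K=\spn(e_1,\dots,e_m)$ and let $O:K\to\R^n$ be a uniformly random isometry. Then $(I-O)K$ has the same law as the column span of $Y$. In particular, $I-O$ is almost surely injective on $K$.
\end{lemma}

\begin{proof}
Let $y_j$ be the $j$th column of $Y$, and let $H_j=I-2y_jy_j^*/|y_j|^2$ be the reflection along it. We claim that $u_j=H_je_j$ is uniform on the unit sphere of $\spn(e_j,\dots,e_n)$. Put $d=n-j$. In the coordinates $j,\dots,n$ we have $y_j=(a,g)$ with independent $a\sim\chi_d$ and $g\sim\mathcal N(0,I_d)$, so
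\[
 u_j=\left(\frac{|g|^2-a^2}{|g|^2+a^2},\ \frac{-2a\,g}{|g|^2+a^2}\right).
\]
The ratio $|g|^2/(|g|^2+a^2)$ has law $\mathrm{Beta}(\frac d2,\frac d2)$. Thus, the first coordinate of $u_j$ has density proportional to $(1-t^2)^{d/2-1}$, as does a coordinate of a uniform unit vector in $\R^{d+1}$. The direction $-g/|g|$ of the remaining part is uniform and independent of the first coordinate. This proves the claim.

Set $Q_j=H_1\cdots H_j$ and $Q_0=I$. Since $H_ie_j=e_j$ for $i>j$, we have $Q_me_j=Q_{j-1}u_j$, and the first $j-1$ columns of $Q_m$ and $Q_{j-1}$ agree. Hence, given $y_1,\dots,y_{j-1}$, the $j$th column of $Q_m$ is uniform among the unit vectors orthogonal to the previous columns. We may therefore take $O=Q_m|_K$. Now
\[
 (I-O)e_j=(I-H_j)e_j+(I-Q_{j-1})u_j.
\]
The first term is a non-zero multiple of $y_j$. The second lies in $\spn(y_1,\dots,y_{j-1})$, because each $H_i$ moves a vector by a multiple of $y_i$. So the vectors $(I-O)e_j$, $j\le m$, have the same span as $y_1,\dots,y_m$.
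\end{proof}

\begin{proposition}\label{Prop_Jacobi}
Let $n\ge2N$, let $K\subset\R^n$ be a fixed subspace of codimension $N$, and let $O:K\to\R^n$ be a uniformly random isometry. Then $(\sigma_i(K,O))_{i=1}^N\sim\J\bigl(N;\frac N2,\frac{n-2N+1}2\bigr)$.
\end{proposition}

\begin{proof}
Choose coordinates in which $K=\spn(e_1,\dots,e_m)$, where $m=n-N\ge N$. By Lemma \ref{Lem_reflections} we may replace $(I-O)K$ by the column span of $Y$. The two orthogonal complements in \eqref{eq_sigma} are then spanned by the rows of $(0\ \ I_N)$ and of $(-ZB^{-1}\ \ I_N)$. By \eqref{eq_cca}, the $\sigma_i$ are the eigenvalues of
\begin{equation}\label{eq_model}
 \bigl(I_N+Z(B^*B)^{-1}Z^*\bigr)^{-1}.
\end{equation}
The matrices $B^*B$ and $BB^*$ are orthogonally conjugate. Given $B$, the law of $Z$ is invariant under right multiplication by orthogonal matrices. So replacing $B^*B$ by $BB^*$ does not change the law of \eqref{eq_model}. Put
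\[
 W_2=ZZ^*,\qquad U=W_2^{-1/2}Z,\qquad W_1=\bigl(U(BB^*)^{-1}U^*\bigr)^{-1}.
\]
Then $W_2\sim\W_N(n-N)$. By (W2), the conditional law of $W_1$ given $Z$ is $\W_N(n-1-m+N)=\W_N(2N-1)$. In particular, $W_1$ and $W_2$ are independent. The matrix \eqref{eq_model} has become $(I+W_2^{1/2}W_1^{-1}W_2^{1/2})^{-1}$, which is similar to $(W_1+W_2)^{-1}W_1$. It remains to apply (W3).
\end{proof}

\subsection{Proof of Theorem \ref{Th_coupling}}

From now on $n=T-1\ge2N$, and kernels and orthogonal complements are taken in $V\cong\R^n$.

\begin{lemma}\label{Lem_kernel}
Under $H_0$, the space $K=\ker R_0$ is the kernel of an $N\times n$ Gaussian matrix $G$, and almost surely $\lambda_i=\sigma_i(K,L)$ for all $i$.
\end{lemma}

\begin{proof}
For $v\in V$ we have $R_0v=\sum_tv_t\eps_t$. So $G=\Lambda^{-1/2}R_0|_V$ is a Gaussian matrix in any orthonormal basis of $V$, and it has rank $N$ almost surely.

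Formula \eqref{eq_detrend} at $t=T+1$ gives $\tilde X_{T+1}=X_0=\tilde X_1$. Also,
\[
 \tilde X_{t+1}-\tilde X_t=\Delta X_t-\tfrac1T(X_T-X_0)=R_{0t},\qquad 1\le t\le T.
\]
Hence, $R_0=R_1(L-I)$ on $V$. As $I-L$ is invertible on $V$, we get $\ker R_1=(I-L)K$. The rows of $R_0$ and $R_1$ lie in $V$, so they span $K^\perp$ and $((I-L)K)^\perp$, respectively.
\end{proof}

Fix an orthonormal basis of $V$ in which $L$ is block diagonal. The blocks are the plane rotations by the angles $2\pi j/T$, $1\le j\le n/2$, followed by the $1\times1$ block $-1$ if $n$ is odd. The operator $I-L$ is small only on the planes with small $j$, and the next lemma uses the fact that $K$ stays away from them.

\begin{lemma}\label{Lem_lower}
Let $\kappa=\frac1{18}(N/T)^{3/2}$. With probability at least $1-2e^{-N/32}$, we have $|(I-L)v|\ge\kappa|v|$ for all $v\in K$.
\end{lemma}

\begin{proof}
Let $V_0$ be the sum of the planes with $j\le N/8$, so that $\dim V_0\le N/4$. Write $v=v_0+v_1$ with $v_0\in V_0$ and $v_1\in V_0^\perp$. Both spaces are invariant under $L$, and $|1-e^{2\pi\ii j/T}|\ge4j/T$ for $j\le T/2$. Therefore,
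\[
 |(I-L)v|\ge|(I-L)v_1|\ge\frac N{2T}|v_1|.
\]
Apply (G) with $t=\sqrt N/4$ to $G|_{V_0}$ and to $G^*$. With the stated probability, every $v\in K=\ker G$ satisfies
\[
 \tfrac14\sqrt N\,|v_0|\le|Gv_0|=|Gv_1|\le2\sqrt T\,|v_1|.
\]
Then $|v|\le9\sqrt{T/N}\,|v_1|$, and the lemma follows.
\end{proof}

Let $O$ be a Haar orthogonal $n\times n$ matrix conditioned on $\det O=(-1)^n$ and independent of the data. Because of this sign, its real normal form has the same shape as $L$. It consists of rotations by angles $0\le\theta_1\le\dots\le\theta_{\lfloor n/2\rfloor}\le\pi$, followed by the block $-1$ if $n$ is odd. Let $\tilde L$ be this normal form, written in the basis fixed above.

\begin{lemma}\label{Lem_rigid}
There is an absolute constant $C_0$ such that $\|L-\tilde L\|\le\delta:=C_0\ln T/T$ with probability at least $1-4/T$.
\end{lemma}

\begin{proof}
For $|z|<1$ let $h(z)=\sum_\omega\arg(1-z\omega)$. The sum is over the eigenvalues of $O$, and the arguments are taken in $(-\frac\pi2,\frac\pi2)$. We bound the exponential moments of $h$ and then read off the angles from its boundary values.

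\smallskip
\textbf{Step 1.} Drop the conditioning on $\det O$ for the moment. Let $o_1,\dots,o_n$ be the columns of $O$, and let $O_j=\sum_{i\le j}o_ie_i^*$. Since $O_j-O_{j-1}$ has rank one,
\begin{equation}\label{eq_det}
 \frac{\det(I-zO_j)}{\det(I-zO_{j-1})}=1-\xi_j,\qquad \xi_j=z\,e_j^*(I-zO_{j-1})^{-1}o_j.
\end{equation}
The vector $v=(I-zO_{j-1})^{-1}o_j$ satisfies $v=o_j+zO_{j-1}v$, and the two summands are orthogonal. So $|v|^2=1+|z|^2\sum_{i<j}|v_i|^2$, which gives $|v_j|\le1$ and $|\xi_j|\le|z|<1$. Multiplying \eqref{eq_det} over $j$, we obtain
\[
 h(z)=\sum_{j=1}^n\arg(1-\xi_j),
\]
because the two sides agree modulo $2\pi$, are continuous in $z$, and vanish at $z=0$.

Given $o_1,\dots,o_{j-1}$, the vector $o_j$ is uniform on the unit sphere of a space of dimension $d=n-j+1$. The real and imaginary parts of $\xi_j$ are linear functions of $o_j$, bounded by $1$ on this sphere. Hence, conditionally, $\E\xi_j=0$ and $\E|\xi_j|^2\le2/d$. By Taylor's formula near $0$ and boundedness elsewhere, there is an absolute constant $b\ge1$ such that
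\[
 e^{\pm\arg(1-\xi)}\le1\mp\operatorname{Im}\xi+b|\xi|^2,\qquad|\xi|<1.
\]
Successive conditioning gives $\E e^{\pm h(z)}\le\prod_{d=1}^n(1+2b/d)\le\prod_{d=1}^n(1+1/d)^{2b}=T^{2b}$. The event $\det O=(-1)^n$ has probability $1/2$, so after conditioning on it
\begin{equation}\label{eq_moment}
 \E e^{\pm h(z)}\le2T^{2b}.
\end{equation}

\smallskip
\textbf{Step 2.} Extend the list of angles by $\theta_{n+1-j}=2\pi-\theta_j$; the middle angle is $\pi$ if $n$ is odd. Then the eigenvalues of $O$ are $e^{\ii\theta_j}$, $1\le j\le n$, and $\sum_j\theta_j=\pi n$. For $0<\phi<2\pi$, let $M(\phi)$ be the number of $\theta_j$ below $\phi$, with ties counted as $1/2$. If $|\psi|<2\pi$, then $\arg(1-\tau e^{\ii\psi})\to(\psi-\pi\sgn\psi)/2$ as $\tau\uparrow1$. Summing over $\psi=\theta_j-\phi$, we find
\[
 \lim_{\tau\uparrow1}h(\tau e^{-\ii\phi})=\pi D(\phi),\qquad D(\phi):=M(\phi)-\frac{n\phi}{2\pi}.
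\]
Let $s>0$. By \eqref{eq_moment}, Fatou's lemma, and Markov's inequality, each of the events $\pm D(\phi)>s$ has probability at most $2T^{2b}e^{-\pi s}$.

If $\theta_j>\phi:=2\pi(j+s)/T$, then $0<\phi<2\pi$ and $M(\phi)\le j-1$, so $D(\phi)<-s$. If $\theta_j<\phi:=2\pi(j-s)/T$, then $0<\phi<2\pi$ and $M(\phi)\ge j$, so $D(\phi)>s$. A union bound gives
\[
 \mathrm{Prob}\left(\max_j\Bigl|\theta_j-\frac{2\pi j}T\Bigr|>\frac{2\pi s}T\right)\le4T^{2b+1}e^{-\pi s}.
\]
The maximum on the left bounds $\|L-\tilde L\|$. Taking $\pi s=(2b+2)\ln T$ proves the lemma with $C_0=4b+4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th_coupling}]
Put $x_i=\sigma_i(K,\tilde L)$. Write $O=Q\tilde LQ^*$, where $Q$ is orthogonal and depends only on $O$. Then $x_i=\sigma_i(QK,O)$. The law of $K$ is rotation invariant and $K$ is independent of $O$, so $QK$ is also independent of $O$. By Proposition \ref{Prop_Jacobi}, applied conditionally on $QK$, the $x_i$ are almost surely well defined and have law $\J\bigl(N;\frac N2,\frac{T-2N}2\bigr)$.

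On the events of Lemmas \ref{Lem_lower} and \ref{Lem_rigid}, every $w=(I-L)v$ with $v\in K$ satisfies
\begin{equation}\label{eq_gap}
 \dist\bigl(w,(I-\tilde L)K\bigr)\le|(L-\tilde L)v|\le\delta|v|\le\frac\delta\kappa|w|.
\end{equation}
By (P) and Lemma \ref{Lem_kernel}, $|\lambda_i-x_i|\le\delta/\kappa$ for all $i$. This is \eqref{eq_coupling} with $C=18C_0$.
\end{proof}

\subsection{Proof of Theorem \ref{Th_main}}\label{Sec_edge}

We use the following form of the edge asymptotics of the Jacobi ensemble.

\begin{theorem}[{\citealp[Theorem 4]{HM}}]\label{Th_edge}
Let $(x_i)\sim\J\bigl(N;\frac{\nu_1-N+1}2,\frac{\nu_2-N+1}2\bigr)$. Suppose that $(\nu_1/N,\nu_2/N)$ stays in a compact subset of $(1,\infty)^2$ as $N\to\infty$, and evaluate \eqref{eq_edges} at this point. Then for each fixed $r$
\[
 \bigl((Nc_+)^{2/3}(x_i-\lambda_+)\bigr)_{i=1}^r\ \xrightarrow{\ d\ }\ (\ai_i)_{i=1}^r.
\]
\end{theorem}

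This is the case $\beta=1$ of the cited theorem.\footnote{The limit is stated there through the stochastic Airy operator, whose eigenvalues are the $-\ai_i$ by \citet[Theorem 1.1]{RRV}. The scaling factor $\alpha_n$ of \citet{HM} equals $(Nc_+)^{2/3}$: in their notation $4cs\tilde c\tilde s=\lambda_+-\lambda_-$, and the square of the denominator in the definition of $m_n$ is $\lambda_+(1-\lambda_+)$.} The result for the largest eigenvalue goes back to \citet{Johnstone}.

\begin{proof}[Proof of Theorem \ref{Th_main}]
The ensemble in Theorem \ref{Th_coupling} has $\nu_1=2N-1$ and $\nu_2=T-N-1$. For large $N$ the point $(\nu_1/N,\nu_2/N)$ stays in a compact subset of $(1,\infty)^2$. It differs from \eqref{eq_pq} by $1/N$ in each coordinate, which changes $\lambda_+$ and $c_+$ by $O(1/N)$. By Theorem \ref{Th_coupling}, $\max_i|\lambda_i-x_i|=O(\ln N/N)$ with probability tending to $1$. All these errors are $o(N^{-2/3})$. Hence, Theorem \ref{Th_edge} gives
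\[
 \bigl((Nc_+)^{2/3}(\lambda_i-\lambda_+)\bigr)_{i=1}^r\ \xrightarrow{\ d\ }\ (\ai_i)_{i=1}^r
\]
with the parameters \eqref{eq_pq}. Since $1-\lambda_+$ is bounded away from $0$,
\[
 \ln(1-\lambda_i)=\ln(1-\lambda_+)-\frac{\lambda_i-\lambda_+}{1-\lambda_+}+O_P(N^{-4/3}),\qquad i\le r.
\]
It remains to sum over $i$ and to note that $c_2(N,T)=-c_+^{-2/3}/(1-\lambda_+)$.
\end{proof}

\subsection{Proof of Theorem \ref{Th_vark}}\label{Sec_vark}

As in \citet{BG24}, we reduce to the case $k=1$ in a smaller dimension. Here the reduction is done by conditioning. We keep $K$, $O$, $\tilde L$, and $\delta$ as above. The positive constants $c$ and $C$ depend only on $k$ and $\gamma$.

\smallskip
\textbf{Step 1: kernels.} Let $E=K^\perp$. For an orthogonal operator $A$ on $V$ put $E_0(A)=\{0\}$ and
\[
 E_j(A)=E+AE+\dots+A^{j-1}E,\qquad K_A=E_k(A)^\perp,\qquad V_A=\bigl(AE_{k-1}(A)\bigr)^\perp.
\]
Both $K_A$ and $AK_A$ lie in $V_A$. Suppose that $\dim E_k(A)=kN$ and that $I-A$ is injective on $K_A$. Then $\dim V_A=n-(k-1)N$, and $K_A$ has codimension $N$ in $V_A$. The first $(k-1)N$ of the numbers $\sigma_i(K_A,A)$ equal $1$. The last $N$, which we call $\ell_i(A)$, are given by \eqref{eq_sigma} with complements taken in $V_A$.

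We claim that $\lambda_i^{(k)}=\ell_i(L)$ whenever $\dim E_k(L)=kN$. The de-meaned regressors span $V_L^\perp=LE+\dots+L^{k-1}E$. The de-meaned dependent variables span $E$ and $L^{k-1}F$, where $F=(I-L^*)^{-1}E$ is the row space of $R_1$. Since $(L^j-L^{j-1})F=L^jE$, we have
\[
 K_L^\perp=E+V_L^\perp,\qquad
 \bigl((I-L)K_L\bigr)^\perp=F+LF+\dots+L^{k-1}F=L^{k-1}F+V_L^\perp.
\]
The projections of these spaces on $V_L$ are the row spaces of the residuals, which proves the claim.

\smallskip
\textbf{Step 2: the exact law.} Put $x_i=\ell_i(\tilde L)$. As in the proof of Theorem \ref{Th_coupling}, we may replace $\tilde L$ by $O$ and treat $E$ as fixed. Write $E_j=E_j(O)$ and reveal $O$ successively on $E_1\subset E_2\subset\cdots$. The restriction of $O$ to $E_{j-1}$ determines $E_j=E+OE_{j-1}$. Given this restriction, $O$ acts on any proper subspace of $E_{j-1}^\perp$ determined by it as a uniformly random isometry into $(OE_{j-1})^\perp$.

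Let $1\le j<k$ and assume inductively that $\dim E_j=jN$. The image of $E_j\cap E_{j-1}^\perp$ is distributed as the span of $N$ independent standard Gaussian vectors in $(OE_{j-1})^\perp$. The latter space contains $E_j^\perp$, which has dimension $n-jN\ge2N$. Hence, $\dim E_{j+1}=(j+1)N$ almost surely. Moreover, applying (G) to these vectors and to their projections on $E_j^\perp$, we get with probability tending to $1$
\begin{equation}\label{eq_krylov}
 \dist(Ov,E_j)\ge c\,\dist(v,E_{j-1})\qquad\text{for all }v\in E_j.
\end{equation}
At $j=k$ we find that $O:K_O\to V_O$ is conditionally a uniformly random isometry. Proposition \ref{Prop_Jacobi} in dimension $n-(k-1)N\ge2N$ gives $(x_i)\sim\J\bigl(N;\frac N2,\frac{T-(k+1)N}2\bigr)$.

\smallskip
\textbf{Step 3: the error.} Return to $\tilde L$, and work on the events of \eqref{eq_krylov} and of Lemmas \ref{Lem_lower} and \ref{Lem_rigid}. Let $u=\sum_{j=0}^{k-1}\tilde L^jv_j$ with $v_j\in E$. Iterating \eqref{eq_krylov} gives
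\[
 c^j|v_j|\le\dist\bigl(\tilde L^jv_j,E_j(\tilde L)\bigr)\le|u|+\sum_{i>j}|v_i|.
\]
By downward induction $\max_j|v_j|\le C|u|$, and so $|u-\sum_jL^jv_j|\le C\delta|u|$. For large $N$ this shows that $\dim E_k(L)=kN$ and, by (P), that $\|P_{K_L}-P_{K_{\tilde L}}\|\le C\delta$. Next, let $v\in K_L$ and $v'=P_{K_{\tilde L}}v$. Since $K_L\subset K$, Lemma \ref{Lem_lower} gives
\[
 |(I-L)v-(I-\tilde L)v'|\le\delta|v|+2|v-v'|\le C\delta\,|(I-L)v|.
\]
Applying (P) to each of the two arguments of $\rho_i$, we obtain $|\ell_i(L)-\ell_i(\tilde L)|\le C\delta$. \qed

\subsection{Proof of Theorem \ref{Th_wn}}\label{Sec_wn}

The rows of the de-meaned data span a uniformly random $N$-dimensional subspace $E\subset V$, and the rows of the increments span $(I-L^*)E$. Thus, $\lambda_i^w=\rho_i(E,(I-L^*)E)$. Put $x_i=\rho_i(E,(I-\tilde L^*)E)$.

The matrix $O^*$ has the same law as $O$, so we can find the law of the $x_i$ from Lemma \ref{Lem_reflections} with $m=N$. The two spaces become the row spans of $(I_N\ \ 0)$ and $Y^*$, and the matrix \eqref{eq_cca} becomes $B^*B(B^*B+Z^*Z)^{-1}$. Here $Z^*Z\sim\W_N(n-N)$ is independent of $B$, and its law is invariant under orthogonal conjugation. So we may again replace $B^*B$ by $BB^*\sim\W_N(n-1)$, and (W3) gives the stated law.

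Since $N\le n-N$, we can realize $E$ inside a uniformly random subspace of codimension $N$. As $|(I-L^*)v|=|(I-L)v|$, Lemma \ref{Lem_lower} then applies to $I-L^*$ on $E$. Therefore, \eqref{eq_gap} holds with $E$, $L^*$, $\tilde L^*$ in place of $K$, $L$, $\tilde L$, and (P) finishes the proof. \qed

\end{document}
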